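\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Nearly Quadratic Margin Lower Bound\\ for Quantum Prediction at Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salmon, Strelchuk and Gur showed that a unitary preparing quantum samples, together with its inverse, lowers the cost of PAC learning from $d/\epsilon$ to about $d/\sqrt{\epsilon}$. Their proof that the factor $d$ is necessary uses the fact that a learner outputs a whole hypothesis. On their hard instance, the label of one given test point can be predicted with only $O(\sqrt{d/\epsilon})$ calls. For halfspaces with margin $\gamma$, where $\gamma^{-2}$ plays the role of $d$, this suggests a predictor of cost $1/(\gamma\sqrt{\epsilon})$.

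We show that no such predictor exists for general distributions. For every $\eta>0$, and all $\epsilon$ and $\gamma$ below constants depending only on $\eta$, predicting one label with error $\epsilon$ requires
\[
\frac{1}{\gamma^{2-\eta}\sqrt{\epsilon}}
\]
calls in the worst case. A quantum perceptron uses $O(1/(\gamma^2\sqrt{\epsilon}))$ calls, so the bound is tight up to a factor $O(\gamma^{-\eta})$. The same lower bound holds for quantum random access to an i.i.d.\ training set of any size. The proof hides a halfspace behind a constant number of moment-matching masks. Each mask reduces the degree available to the predictor by a polynomial factor, but costs only a logarithmic factor in the margin.
\end{abstract}

\section{Introduction}
A halfspace labels a unit vector $x$ by $c(x)=\operatorname{sign}\ip{w}{x}$. It has \emph{margin} $\gamma$ on a distribution $\D$ if $|\ip{w}{x}|\geq\gamma\|w\|$ throughout the support of $\D$. Under this promise, the perceptron \cite{Nov} reaches expected error $\epsilon$ from
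\begin{equation}\label{eq:classical}
O\left(\frac{1}{\gamma^2\epsilon}\right)
\end{equation}
labelled examples. The bound does not involve the dimension, which makes the margin the basic parameter of kernel methods and support vector machines.

In quantum PAC learning \cite{BJ}, labelled examples are replaced by copies of the state
\begin{equation}
\ket{\psi_c}=\sum_x\sqrt{\D(x)}\,\ket{x,\,c(x)}.
\end{equation}
For general distributions, such copies save at most a constant factor \cite{AdW}. Salmon, Strelchuk and Gur \cite{SSG} gave the learner a unitary $Q_c$ that prepares $\ket{\psi_c}$, as well as $Q_c^\dagger$. For a class of VC dimension $d$, they proved that $d/\sqrt\epsilon$ calls are necessary and sufficient, up to logarithmic factors. The inverse is now known to be essential \cite{IYM}. Their lower bound also applies to margin $\gamma$ with $d\approx\gamma^{-2}$, since every labelling of $\lfloor\gamma^{-2}\rfloor$ orthonormal vectors has this margin.

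The square root in \cite{SSG} applies to $\epsilon$ but not to $d$. In their lower bound, the factor $d$ is the price of recovering a string of $d$ bits. A user who wants only the label of a given test point has no need for that string. This is the \emph{prediction} problem \cite{HLW}. Classically, it needs as many examples as learning, up to constants. A quantum algorithm, however, can aim its oracle calls at the test point.

For example, the hard distribution of \cite{SSG} puts mass $4\epsilon/d$ on each of $d$ points. Grover search for the test point therefore predicts its label with $O(\sqrt{d/\epsilon})$ calls. Similarly, quantum mean estimation \cite{KO} quadratically speeds up the evaluation of a rule that is a single average over the data, such as the nearest-centroid score. It is thus natural to ask whether prediction achieves the full square root of \eqref{eq:classical}.

Earlier work does not answer this question. The quantum classifiers of \cite{KWS,LCW} output a hypothesis. The quantum support vector machine of \cite{RML} classifies one point at a time, but solves a least-squares problem, at a cost that depends on conditioning and precision. Gavinsky \cite{Gav} separated prediction from learning for relational concepts. Under the Gaussian distribution, homogeneous halfspaces in dimension $n$ can be learnt with $\Theta(n^{1/4}/\sqrt\epsilon)$ calls \cite{KNW}, so large savings do occur for special distributions. For prediction with margin $\gamma$, the best lower bound we are aware of is $\Omega(1/(\gamma\sqrt\epsilon))$, by the hybrid argument \cite{BBBV}. Lifting a copy lower bound \cite{WZ,TWZ} loses a square root and gives no more.

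\subsection{Our results}
We prove that, at small error, knowing the test point gives almost no saving in the margin. An \emph{$(\epsilon,\gamma)$-predictor} receives $X\sim\D$, calls the oracle, and outputs $c(X)$ with probability at least $1-\epsilon$ whenever the margin is at least $\gamma$ (Definition \ref{def:pred}).

\begin{theorem}\label{thm:main}
For every $\eta>0$ there are $\epsilon_0,\gamma_0>0$ with the following property. For every $\gamma\leq\gamma_0$ there is a dimension $n\leq\gamma^{-2}$ such that, for every $\epsilon\leq\epsilon_0$, any $(\epsilon,\gamma)$-predictor on the cube $\{\pm n^{-1/2}\}^n$ makes at least
\begin{equation}\label{eq:main}
\frac{1}{\gamma^{2-\eta}\sqrt\epsilon}
\end{equation}
calls to $Q_c$ or $Q_c^\dagger$.
\end{theorem}

A variant of the quantum perceptron uses $O(1/(\gamma^2\sqrt\epsilon))$ calls without looking at the test point (Theorem \ref{thm:upper}). Hence, as $\epsilon$ and $\gamma$ tend to zero at any relative rate, the worst-case complexity of prediction is $\gamma^{-2+o(1)}/\sqrt\epsilon$. Since $\epsilon_0$ does not depend on $\gamma$, the theorem also excludes every bound of the form $f(\epsilon)\gamma^{-a}$ with fixed $a<2$, however fast $f$ grows.

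The obstruction remains when the data are stored in a quantum memory.

\begin{theorem}\label{thm:ram}
Theorem \ref{thm:main} also holds if the predictor, instead of calling $Q_c$, makes quantum queries to an array of $m$ independent labelled examples drawn from $\D$. The constants do not depend on $m$.
\end{theorem}

In both models, at the constant error $\epsilon_0(\eta)$, a quantum predictor can therefore beat the classical perceptron by at most a factor $O(\gamma^{-\eta})$ in the worst case.

\subsection{Technical overview}
We fix nearly orthogonal points $x_1,\dots,x_N$ in dimension $n\approx\gamma^{-2}$ and give them random labels $\sigma_i$. A bit $b_i$ records whether $x_i$ is in the support of $\D$. The expected output of a predictor is close to a bounded polynomial in these bits, as in the polynomial method \cite{BBCMW}. We must show that degree $n^{1-\nu}$ does not suffice, for any constant $\nu>0$.

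One would like every small set of examples to be independent of the test label. The margin forbids this. For independent $X,X'\sim\D$,
\[
\E\big[c(X)c(X')\ip{X}{X'}\big]=\big\|\E[c(X)X]\big\|^2\geq\gamma^2,
\]
so even one example is informative. Some direction must leak, and we instead control which one.

We take $w$ to be essentially a combination of independent Gaussian vectors $a_1,\dots,a_{L+1}$, with rapidly decreasing weights. If $\sigma_i\ip{a_1}{x_i}\geq1$, then $a_1$ alone classifies $x_i$ correctly, and we may include $x_i$ with any probability we like. We use this freedom to cancel, in all low moments, the signal carried by the points with $\ip{a_1}{x_i}\approx0$. We call this a \emph{mask}. The direction $a_1$ leaks, but to learn about $a_2$ from an example, the predictor must first estimate that example's inner product with $a_1$.

The main step (Lemma \ref{lem:reduce}) makes this quantitative. After averaging over $a_1$, a bounded polynomial is close to one whose degree in the masked variables is smaller by a factor $n^{\nu/4}$. To prove this, we replace the leak by a trigonometric polynomial with the same low moments. We then bound each Taylor term through the growth of this trigonometric polynomial at complex arguments. The resulting polynomial is again bounded, so the step can be repeated. After $L=O(1/\nu)$ masks, the dependence on $a_{L+1}$ is negligible. Yet $a_{L+1}$ decides the labels of a constant fraction of the support.

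Matching moments along a hidden direction is a standard technique for statistical query lower bounds \cite{DKS}. Dagan and Feldman \cite{DF} used moment matching to hide a large-margin classifier from non-adaptive statistical queries. Amplifying approximate degree repeatedly, while barely enlarging the instance, is the strategy of Bun and Thaler \cite{BT}. Our contribution is an amplification step that preserves a large margin and keeps a constant fraction of the test points hard.

\subsection{Open problems}
Our threshold $\epsilon_0$ tends to zero with $\eta$. We do not determine the exponent of $1/\gamma$ at a fixed error such as $1/3$, and it may be smaller than $2$ for each fixed $\epsilon$. It is also open whether the loss $\gamma^{\eta}$ can be removed when $\epsilon$ is very small. Finally, our distribution $\D$ depends on the target. It would be interesting to know which fixed distributions are hard for prediction.

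\subsection{Organisation}
Section \ref{sec:prelim} defines the model and states the results we quote. Section \ref{sec:gauss} proves a correlation bound for Gaussian vectors, which Section \ref{sec:masks} uses to construct and analyse the hard instances. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds on prediction complexity. Section \ref{sec:ram} treats training sets held in quantum memory.

\section{Preliminaries}\label{sec:prelim}
Let $\X$ be a known finite set of unit vectors. Labels lie in $\{\pm1\}$, and $\operatorname{sign}(0)=1$. Following \cite{SSG}, an oracle for $(c,\D)$ is any unitary $Q_c$ with $Q_c\ket{\mathrm{IN}}=\ket{\psi_c}$, where $\ket{\mathrm{IN}}$ is a fixed known state. It is used as a black box. We allow controlled calls, count calls in the worst case, and place no limit on other computation.

\begin{definition}\label{def:pred}
An \emph{$(\epsilon,\gamma)$-predictor} on $\X$ takes a point $x\in\X$, calls $Q_c$ and $Q_c^\dagger$, and outputs a label. For every $\D$, every halfspace $c$ with margin $\gamma$ on $\D$, and every oracle for $(c,\D)$, its output on $X\sim\D$ must differ from $c(X)$ with probability at most $\epsilon$. The probability is over $X$ and the predictor's measurements.
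\end{definition}

Table \ref{tab} compares the settings that we discuss.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|c|c}
Resource & Output & Lower bound & Upper bound\\ \hline
Labelled examples & One label & $\Omega(\gamma^{-2}/\epsilon)$ & $O(\gamma^{-2}/\epsilon)$\\
$Q_c$ and $Q_c^\dagger$ & Hypothesis & $\Omega(\gamma^{-2}/\sqrt\epsilon)$ \cite{SSG} & $O(\gamma^{-2}/\sqrt\epsilon)$\\
$Q_c$ and $Q_c^\dagger$ & One label & $\gamma^{-2+\eta}/\sqrt\epsilon$ (Theorem \ref{thm:main}) & $O(\gamma^{-2}/\sqrt\epsilon)$
\end{tabular}
\caption{Worst-case cost of expected error $\epsilon$ at margin $\gamma$, for sufficiently small $\epsilon$ and $\gamma$.}
\label{tab}
\end{table}

We write $g$ for a standard real Gaussian variable. A bounded function $f:\RR\to\RR$ is \emph{$k$-balanced} if $\E[f(g)g^j]=0$ for $0\leq j<k$. The Hermite polynomials $\chi_\alpha$ are defined by
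\begin{equation}\label{eq:hermite}
e^{z\cdot u-z\cdot z/2}=\sum_\alpha\chi_\alpha(u)\frac{z^\alpha}{\sqrt{\alpha!}},
\end{equation}
where the dot product is bilinear. They form an orthonormal basis for the standard Gaussian measure. A \emph{trigonometric polynomial} is a finite linear combination of functions $e^{\mathrm{i}\xi\cdot u}$. The real vectors $\xi$ that occur are its \emph{frequencies}.

We use four known facts.

\begin{fact}[Restricted isometry {\cite[Theorem 9.2]{FR}}]\label{fact:rip}
There is an absolute constant $C$ such that, if $\zeta\in(0,1)$, $N\geq2$ and $n\geq C\zeta^{-2}s\ln N$, then there are $N$ points of $\{\pm n^{-1/2}\}^n$ for which the Gram matrix of any $s$ or fewer is within $\zeta$ of the identity in operator norm.
\end{fact}

\begin{fact}[Growth off the real axis]\label{fact:growth}
If a trigonometric polynomial $G$ satisfies $|G|\leq1$ on $\RR^N$, then $|G(u+\mathrm{i}v)|\leq\exp(\max_\xi|\xi\cdot v|)$ for all $u,v\in\RR^N$, where $\xi$ ranges over its frequencies.
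\end{fact}

This is the Phragm\'en--Lindel\"of bound for functions of exponential type \cite[Chapter 6]{Boas}, applied to $z\mapsto G(u+zv)$.

\begin{fact}[V.~A.~Markov's inequality; see \cite{BE}]\label{fact:markov}
If a real polynomial $\sum_j p_j\mu^j$ of degree at most $d$ is bounded by $1$ in absolute value on $[0,1]$, then $|p_j|\leq(2d)^{2j}/(2j)!$.
\end{fact}

\begin{fact}[Search {\cite[Theorem 3.2]{SSG}}]\label{fact:search}
Given a set of labelled points and a tolerance $\tau\in(0,1]$, one can produce a labelled example with $O(1/\sqrt\tau)$ calls. If $(X,c(X))$ lies in the set with probability at least $\tau$, then the example produced lies in it with probability at least $0.09$.
\end{fact}

\section{A Gaussian correlation bound}\label{sec:gauss}
Consider a Gaussian vector whose coordinates are nearly independent in small groups. We show that a product of balanced functions of some coordinates has very little correlation with a bounded, sparse trigonometric polynomial in the others. The bound depends on the supremum of the trigonometric polynomial, and not on the size of its coefficients.

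\begin{lemma}\label{lem:corr}
Let $u\in\RR^N$ be a centred Gaussian vector with covariance $\Sigma$. Suppose that every principal submatrix of $\Sigma$ of size at most $2s+1$ is within $\zeta\in(0,1/4]$ of the identity in operator norm. Let $S$ be a set of at most $s+1$ indices, and assume the following.
\begin{enumerate}[label=(\roman*)]
\item $G$ is a trigonometric polynomial with $|G|\leq1$ on $\RR^N$. Each of its frequencies vanishes on $S$ and has at most $\ell\leq s$ non-zero entries, all of modulus at most $B$.
\item The functions $f_i:\RR\to[-1,1]$, $i\in S$, are measurable, and at least $j$ of them are $k$-balanced.
\end{enumerate}
Then
\begin{equation}
\Big|\E\Big[G(u)\prod_{i\in S}f_i(u_i)\Big]\Big|\leq 2^{|S|/2}\,e^{B^2\zeta\ell/2}\,(4\zeta)^{kj/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\hat G_\alpha=\E[G(u)\chi_\alpha(u_S)]$. By \eqref{eq:hermite}, these numbers are generated by the entire function
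\[
\Phi(z)=\E\big[G(u)e^{z\cdot u_S-z\cdot z/2}\big]=\sum_\alpha\hat G_\alpha\frac{z^\alpha}{\sqrt{\alpha!}},\qquad z\in\mathbb{C}^S.
\]
Let $\Sigma_S$ consist of the columns of $\Sigma$ indexed by $S$. Applying the formula for the Gaussian moment generating function to each exponential in $G$ gives
\begin{equation}
\Phi(z)=e^{z\cdot(\Sigma_{SS}-I)z/2}\;\E\big[G(u+\Sigma_Sz)\big].
\end{equation}
Let $\xi$ be a frequency of $G$, with support $T$. The sets $T$ and $S$ are disjoint and have total size at most $2s+1$, so $\|\Sigma_{TS}\|\leq\zeta$. Hence $|\xi\cdot\Sigma_S\operatorname{Im}z|\leq B\sqrt\ell\,\zeta\|z\|$. By Fact \ref{fact:growth},
\begin{equation}
|\Phi(z)|\leq\exp\big(\zeta\|z\|^2/2+B\zeta\sqrt\ell\,\|z\|\big).
\end{equation}

Let $\rho=(4\zeta)^{-1/2}\geq1$. Let $Z\in\mathbb{C}^S$ have independent standard complex Gaussian entries, with $\E|Z_i|^2=1$. The monomials $Z^\alpha/\sqrt{\alpha!}$ are orthonormal, so
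\begin{align}
\sum_\alpha|\hat G_\alpha|^2\rho^{2|\alpha|}=\E|\Phi(\rho Z)|^2
&\leq\E\exp\big(\|Z\|^2/4+B\sqrt{\zeta\ell}\,\|Z\|\big)\notag\\
&\leq e^{B^2\zeta\ell}\,\E e^{\|Z\|^2/2}=e^{B^2\zeta\ell}\,2^{|S|}.\label{eq:fock}
\end{align}

Now expand $\prod_if_i=\sum_\alpha\hat f_\alpha\chi_\alpha$ with respect to the standard Gaussian measure on $\RR^S$. Then $\sum_\alpha\hat f_\alpha^2\leq1$, and $\hat f_\alpha=0$ unless $|\alpha|\geq kj$. Since $0\prec\Sigma_{SS}\prec2I$, the law of $u_S$ has a square-integrable density with respect to that measure. We may therefore take expectations term by term. The quantity to be bounded is $|\sum_\alpha\hat f_\alpha\hat G_\alpha|$. By Cauchy--Schwarz, it is at most $\rho^{-kj}$ times the square root of \eqref{eq:fock}.
\end{proof}

\section{Hiding a halfspace behind masks}\label{sec:masks}
Fix $\nu\in(0,1/2)$. Constants may depend on $\nu$, and $n$ is always sufficiently large in terms of $\nu$. Set
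\begin{equation}
\begin{gathered}
k=\lceil72/\nu\rceil,\qquad L=\lceil4/\nu\rceil,\qquad N=n^3,\qquad s=\lfloor n^{1-\nu}\rfloor,\\
\zeta=n^{-\nu/3},\qquad M=\ln n,\qquad h=\tfrac1{20}(4M)^{-L}.
\end{gathered}
\end{equation}
By Fact \ref{fact:rip}, we can fix $x_0,x_1,\dots,x_N\in\{\pm n^{-1/2}\}^n$ so that any $2s+1$ of them have Gram matrix within $\zeta$ of the identity. In particular, $|\ip{x_i}{x_{i'}}|\leq\zeta$ for $i\neq i'$. These properties are unaffected by changing the signs of some points.

Let $W$ be the indicator of the window $[-h,h]$, and let $J=[1,2]$. We first construct a function that cancels the low moments of the window using mass on $J$. We also need a trigonometric substitute for the indicator of $J$.

\begin{lemma}\label{lem:functions}
There are a constant $C_k>0$ and a trigonometric polynomial $F\geq0$, both depending only on $k$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
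\item There is a $k$-balanced function $H=W/h-P\one_J$ with $|P|\leq C_k$ on $J$.
\item With $A=C_k\one_J$, the function $A-F$ is $k$-balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i). We seek a polynomial $P$ of degree less than $k$ with $\E[P(g)\one_J(g)g^j]=\E[W(g)g^j]/h$ for all $j<k$. The matrix of this linear system is positive definite and depends only on $k$. Each right-hand side has modulus at most $1$. So the solution is bounded on $J$ by a constant $C_k>0$ that does not depend on $h$.

Part (ii). The moment vectors $(\E[F(g)g^j])_{j<k}$ of non-negative trigonometric polynomials form a convex cone in $\RR^k$. Suppose that the moment vector of $A$ lies outside it. A separating hyperplane gives a non-zero polynomial $V$ with $\E[V(g)A(g)]\leq0$ and $\E[V(g)F(g)]\geq0$ for every such $F$.

Take any bounded interval, extend its indicator periodically, and apply the second inequality to the Fej\'er means. Let their order tend to infinity, and then the period. By dominated convergence, the Gaussian integral of $V$ over the interval is non-negative. Thus $V\geq0$ everywhere. As $V\neq0$, this gives $\E[V(g)A(g)]>0$, a contradiction.
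\end{proof}

Let $B$ bound the moduli of the frequencies of $F$, and set
\begin{equation}
R=\max\{2C_k,\sup F\},\qquad\beta=\frac1{2R+1/h},\qquad\kappa=\beta^L.
\end{equation}
Thus $B$ and $R$ are constants, and $1/\kappa$ is polylogarithmic in $n$. For large $n$ we have $\max\{4,B^2\}\,\zeta\leq n^{-\nu/4}$, and hence $(4\zeta)^{k/2}\leq N^{-3}$.

\begin{definition}
Let $\Delta=\{(t,r):0\leq t\leq r\leq1\}$. For $u\in\RR$, the \emph{mask} $\Psi_u:\Delta\to\Delta$ is
\begin{equation}
\Psi_u(t,r)=\Big(\beta\big(A(u)\,r+H(u)\,t\big),\ \beta\big(R+H(u)\big)\,r\Big).
\end{equation}
\end{definition}

To check that the image lies in $\Delta$, note that both $A$ and $A+H$ lie between $0$ and $R+H$, and that
\begin{equation}\label{eq:envelope}
R+H\leq2R+W/h\leq1/\beta.
\end{equation}
The first coordinate of $\Psi_u(t,r)$ is a convex combination of $\beta A(u)r$ and $\beta(A+H)(u)r$, which proves the claim.

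The variable $t$ will be the probability of including a point. The variable $r$ is an envelope for it. Cancelling against $r$, rather than against the constant $1$, is what keeps the fraction of hard points constant.

\begin{definition}
A real polynomial in pairs of variables $(t_i,r_i)$ has \emph{type $\ell$} if it is affine in each pair, has total degree at most $s$, and has degree at most $\ell$ in the variables $t_i$.
\end{definition}

Averaging over one mask lowers the type by a polynomial factor. In the next lemma, $*$ denotes the index of the test point.

\begin{lemma}\label{lem:reduce}
Let $u\in\RR^N$ be a Gaussian vector as in Lemma \ref{lem:corr}, and fix $*\in\{1,\dots,N\}$. Let $p$ be a polynomial of type $\ell\leq s$ in the pairs with $i\neq *$, such that $|p|\leq1$ on $\Delta^{N-1}$. Then there is a polynomial $p'$ of type $n^{-\nu/4}\ell$ such that, throughout $\Delta^{N-1}$,
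\begin{equation}
\Big|\E\Big[W(u_*)\,p\big((\Psi_{u_i}(t_i,r_i))_{i\neq *}\big)\Big]-p'(t,r)\Big|\leq\frac1N.
\end{equation}
\end{lemma}

\begin{proof}
We expand $p$ about the point $y$ given by $y_i=(\beta F(u_i)r_i,\ \beta Rr_i)$. This point lies in $\Delta^{N-1}$ for every real $u$, and it does not involve $t$. The displacement is
\[
\Psi_{u_i}(t_i,r_i)-y_i=\big(\beta(A-F)(u_i)\,r_i+\beta H(u_i)\,t_i,\ \ \beta H(u_i)\,r_i\big).
\]
The polynomial $p$ is affine in each pair. Its Taylor expansion is therefore a sum over sets $I$ of at most $s$ indices, together with a choice of one of the three summands above for each $i\in I$. Each term has the form
\begin{equation}\label{eq:term}
G(u)\prod_{i\in I}f_i(u_i)\prod_{i\in I}v_i.
\end{equation}
Here $v_i\in\{t_i,r_i\}$. Each $f_i$ is $\beta(A-F)$ or $\beta H$, so it is $k$-balanced and bounded by $1$. The factor $G(u)$ is a mixed derivative of $p$ at $y$, with one derivative in each pair of $I$.

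Fix $(t,r)\in\Delta^{N-1}$. A partial derivative of an affine function on $\Delta$ is the difference of its values at two of the vertices $(0,0)$, $(0,1)$, $(1,1)$. Hence $|G|\leq2^{|I|}$ on $\RR^N$. The function $G$ does not depend on $u_i$ for $i\in I\cup\{*\}$. It depends on the other $u_i$ only through $F(u_i)$ in the first coordinate of $y_i$. So it is a trigonometric polynomial whose frequencies have at most $\ell$ non-zero entries, each of modulus at most $B$.

Suppose that $j=|I|>n^{-\nu/4}\ell$. Then $j\geq1$ and $j\geq B^2\zeta\ell$. Multiply \eqref{eq:term} by $W(u_*)$ and apply Lemma \ref{lem:corr} with $S=I\cup\{*\}$. The expectation has modulus at most
\[
2^j\,2^{(j+1)/2}\,e^{j/2}\,N^{-3j}\leq(7N^{-3})^j.
\]
There are at most $(3N)^j$ terms with $|I|=j$. All the terms with $|I|>n^{-\nu/4}\ell$ therefore contribute at most $\sum_{j\geq1}(21/N^2)^j\leq1/N$.

Let $p'$ be the contribution of the remaining terms. In \eqref{eq:term}, the factor $G$ is a multilinear polynomial of degree at most $s-|I|$ in the variables $r_i$ with $i\notin I$. The variables $t_i$ occur only among the $v_i$. Thus $p'$ has type $n^{-\nu/4}\ell$.
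\end{proof}

We now stack $L$ masks.

\begin{construction}\label{con}
\leavevmode
\begin{enumerate}
\item Independently draw standard Gaussian vectors $a_1,\dots,a_{L+1}\in\RR^n$ and uniform signs $\sigma_1,\dots,\sigma_N$. Write $u_{ij}=\sigma_i\ip{a_j}{x_i}$.
\item For each $i\geq1$, put $(t_i^{(L+1)},r_i^{(L+1)})=(\one[u_{i,L+1}\geq1],\,1)$, and
\[
(t_i^{(j)},r_i^{(j)})=\Psi_{u_{ij}}\big(t_i^{(j+1)},r_i^{(j+1)}\big)\qquad\text{for }j=L,\dots,1.
\]
\item Given these values, draw independent bits $b_1,\dots,b_N$ with means $t_i^{(1)}$.
\item Put $\lambda_j=(4M)^{L+1-j}$ and $w=\lambda_0x_0+\sum_{j=1}^{L+1}\lambda_ja_j$.
\end{enumerate}
\end{construction}

The selected points, with labels $\sigma_i$, are separated by $w$ with a large margin.

\begin{lemma}\label{lem:margin}
Let $\gamma_n=n^{-1/2}(\ln n)^{-(L+1)}$. With probability at least $1-1/N$,
\begin{equation}\label{eq:margin}
\ip{w}{x_0}\geq\gamma_n\|w\|>0\qquad\text{and}\qquad\sigma_i\ip{w}{x_i}\geq\gamma_n\|w\|\quad\text{whenever }b_i=1.
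\end{equation}
\end{lemma}

\begin{proof}
By Gaussian tail bounds, with probability at least $1-1/N$ we have $\|a_j\|\leq2\sqrt n$ and $|\ip{a_j}{x_i}|\leq M$ for all $j$ and all $i\geq0$. Assume this. Then $\|w\|\leq5\lambda_1\sqrt n$. Also $M\sum_{j'>j}\lambda_{j'}\leq\lambda_j/3$ for every $j\geq0$, which gives $\ip{w}{x_0}\geq2\lambda_0/3$.

For $u\notin J$, the first coordinate of $\Psi_u(t,r)$ equals $\beta W(u)t/h$. So if $b_i=1$, there is a level $j\leq L+1$ with $u_{ij}\geq1$ and $|u_{ij'}|\leq h$ for all $j'<j$. Consequently
\[
\sigma_i\ip{w}{x_i}\geq\lambda_j-\frac{\lambda_j}3-2h\lambda_1-\lambda_0\zeta\geq\frac23-\frac1{10}-o(1)\geq\frac12.
\]
The margin is thus at least $1/(10\lambda_1\sqrt n)\geq\gamma_n$.
\end{proof}

Write $|b|=\sum_ib_i$, and let $b_{-i}$ and $\sigma_{-i}$ omit the $i$th entry. We show that bounded polynomials of degree $s$ mispredict a constant fraction of the selected points, even if they are given all the other labels.

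\begin{theorem}\label{thm:poly}
There are constants $c_0\in(0,1)$ and $K\geq1$, depending only on $\nu$, for which the following holds. Let $\Ev$ be the event that \eqref{eq:margin} holds and $\kappa N/K\leq|b|\leq K\kappa N$. For each $i$, let $p_i(b_{-i},\sigma_{-i})$ take values in $[-1,1]$ and be, for each fixed $\sigma_{-i}$, a polynomial of degree at most $s$ in $b_{-i}\in\{0,1\}^{N-1}$. Then
\begin{equation}
\E\Big[\one_{\Ev}\sum_{i=1}^Nb_i\,\frac{1-\sigma_ip_i}2\Big]\geq c_0\kappa N.
\end{equation}
\end{theorem}

\begin{proof}
We first bound each summand without $\one_{\Ev}$. Fix an index $*$ and the signs $\sigma_{-*}$, and take $p_*$ to be multilinear. Averaging over the bits replaces each $b_i$ by $t_i^{(1)}$. Put
\[
Y=\prod_{j=1}^LW(\ip{a_j}{x_*}),\qquad Z=\one[u_{*,L+1}\geq1].
\]
Since $W$ is even, $t_*^{(1)}\geq(\beta/h)^LYZ$. As $1-\sigma_*p_*\geq0$, it follows that
\begin{equation}\label{eq:one}
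\E\Big[b_*\frac{1-\sigma_*p_*}2\Big]\geq\frac{\kappa}{2h^L}\Big(\E[YZ]-\E\big[\sigma_*ZY\,p_*(t^{(1)})\big]\Big).
\end{equation}
We have $\PP[|g|\leq h]\geq h/2$ and $\PP[g\geq1]\geq1/7$. Hence $\E[YZ]\geq(h/2)^L/7$.

For the second expectation, we average over $a_1,\dots,a_L$ in this order. At level $j$, apply Lemma \ref{lem:reduce} to the Gaussian vector with entries $u_{ij}$ for $i\neq *$, and $\ip{a_j}{x_*}$ for $i=*$. Its law does not depend on $\sigma_*$, and it is independent of the later levels. We start from $p_*$, which has type $s$. Each step increases the bound on the polynomial by a factor at most $1+1/N$, so the errors total at most $(1+1/N)^L-1\leq2L/N$.

After $L$ steps the type is at most $sn^{-\nu L/4}<1$. The final polynomial therefore involves only the variables $r_i^{(L+1)}$, all of which equal $1$. So there is a number $\pi$, depending on neither $a_{L+1}$ nor $\sigma_*$, with
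\[
\big|\E_{a_1,\dots,a_L}\big[Y\,p_*(t^{(1)})\big]-\pi\big|\leq2L/N.
\]
By symmetry, $\E[\sigma_*Z]=0$. The second expectation in \eqref{eq:one} thus has modulus at most $2L/N=o(h^L)$. Summing over the indices gives
\begin{equation}\label{eq:total}
\E\Big[\sum_ib_i\frac{1-\sigma_ip_i}2\Big]\geq\frac{\kappa N}{2^{L+4}}.
\end{equation}

It remains to restrict to $\Ev$. By \eqref{eq:envelope},
\[
t_i^{(1)}\leq r_i^{(1)}\leq\kappa\prod_{j=1}^L\big(2R+W(u_{ij})/h\big).
\]
We have $\E W(u_{ij})\leq h$. For $i\neq i'$ and fixed signs, the correlation of $u_{ij}$ and $u_{i'j}$ has modulus at most $1/2$. Their joint density is then below $1/4$, so $\E[W(u_{ij})W(u_{i'j})]\leq h^2$. The levels are independent given the signs, and $\kappa N\geq1$. Hence
\[
\E|b|^2\leq C(\kappa N)^2,\qquad\text{where }C=2(2R+1)^{2L}.
\]

The sum in \eqref{eq:total} is at most $|b|$. The outcomes with $|b|>K\kappa N$ therefore contribute at most $C\kappa N/K$ to its expectation. Those with $|b|<\kappa N/K$ contribute at most $\kappa N/K$. By Lemma \ref{lem:margin}, those violating \eqref{eq:margin} contribute at most $1$. The theorem follows with $c_0=2^{-L-5}$ and $K=2^{L+6}(C+1)$.
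\end{proof}

\section{Upper bound on quantum prediction complexity}\label{sec:upper}
For comparison, we record an upper bound. Feeding the perceptron with counterexamples found by Grover search is due to \cite{KWS}, and the search routine is that of \cite{SSG}. We only arrange the repetitions so that no logarithm appears.

\begin{theorem}\label{thm:upper}
On every finite set of unit vectors, and for all $\epsilon,\gamma\in(0,1)$, there is an $(\epsilon,\gamma)$-predictor that makes $O(1/(\gamma^2\sqrt\epsilon))$ calls.
\end{theorem}

\begin{proof}
Put $\tau=\epsilon/2$ and $T=\lceil\gamma^{-2}\rceil$. We run $2T$ rounds, each of which searches for an example misclassified by the current perceptron hypothesis. For every $j\geq0$ with $4^j\tau\leq1$, a round applies Fact \ref{fact:search} with tolerance $4^j\tau$, and repeats this $15(j+1)$ times. The round costs $O(1/\sqrt\tau)$ calls. If it finds a counterexample, it makes one perceptron update. Otherwise it \emph{fails}.

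Suppose that the current hypothesis has error $\pi$, with $4^j\tau\leq\pi<4^{j+1}\tau$. The round fails with probability at most $0.91^{15(j+1)}\leq4^{-(j+1)}\leq\tau/\pi$. Thus $\pi\,\PP[\text{fail}]\leq\tau$, and this inequality also holds when $\pi<\tau$.

The perceptron makes at most $T$ updates \cite{Nov}, so at least $T$ rounds fail. We predict with the hypothesis of a uniformly random failed round. Its expected error is at most $2T\tau/T=\epsilon$.
\end{proof}

\section{Lower bound on quantum prediction complexity}\label{sec:lower}
We now turn a predictor into polynomials to which Theorem \ref{thm:poly} applies. As in \cite{SSG}, we place the surplus mass on one uninformative point. The oracle can then be a small rotation, whose Taylor series may be truncated early. This kind of truncation is familiar from the simulation of fractional queries \cite{BCCKS}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
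We may assume $\eta<1$. Take $\nu=\eta/6$ and $n=\lceil\gamma^{-2+\nu}\rceil$. For small $\gamma$ we have $n\leq\gamma^{-2}$ and $\gamma_n\geq\gamma$. With $c_0$ and $K$ from Theorem \ref{thm:poly}, put
\begin{equation}\label{eq:theta}
\epsilon_0=\frac{c_0}{5K},\qquad\theta=\sqrt{\epsilon/\epsilon_0}\leq1.
\end{equation}
Suppose that an $(\epsilon,\gamma)$-predictor makes $q\leq n^{1-2\nu}/\theta$ calls. All $o(1)$ terms below tend to zero with $\gamma$, uniformly in $\epsilon$.

\emph{The oracle.} After composing with a fixed unitary, we may assume $\ket{\mathrm{IN}}=\ket{x_0,+1}$. For arbitrary $b$ and $\sigma$, define
\begin{equation}
\ket{v_b}=\frac1{\sqrt{K\kappa N}}\sum_{i=1}^Nb_i\ket{x_i,\sigma_i},\qquad
Q_b=\exp\Big(\theta\big(\ket{v_b}\bra{\mathrm{IN}}-\ket{\mathrm{IN}}\bra{v_b}\big)\Big).
\end{equation}
On $\Ev$ we have $0<\|v_b\|\leq1$, and
\[
Q_b\ket{\mathrm{IN}}=\cos(\theta\|v_b\|)\,\ket{x_0,+1}+\frac{\sin(\theta\|v_b\|)}{\|v_b\|}\,\ket{v_b}.
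\]
The amplitudes are non-negative. By \eqref{eq:margin}, this is the quantum sample of the halfspace $w$ under a distribution $\D$ on which it has margin $\gamma$. Since $\sin^2y\geq y^2/2$ on $[0,1]$,
\begin{equation}\label{eq:mass}
\D(x_i)\geq\frac{\theta^2\,b_i}{2K\kappa N}\qquad(1\leq i\leq N).
\end{equation}

\emph{Removing the test point.} Let $f_i(b,\sigma)\in[-1,1]$ be the expected output on input $x_i$ with oracle $Q_b$. This is defined for all $b$ and $\sigma$. Let $b'$ be $b$ with its $i$th bit set to zero. Then $\|Q_b-Q_{b'}\|\leq\theta/\sqrt{\kappa N}$, so
\[
|f_i(b,\sigma)-f_i(b',\sigma)|\leq\frac{2q\theta}{\sqrt{\kappa N}}\leq\frac{2n}{\sqrt{\kappa n^3}}=o(1).
\]
Moreover, $f_i(b',\sigma)$ depends only on $b_{-i}$ and $\sigma_{-i}$.

\emph{Truncation.} After purifying the algorithm, $f_i(b',\sigma)$ is a matrix element of a product of fixed contractions and $2q$ oracle calls. Each call, whether inverse or controlled, has the form $e^{\theta\Gamma}$, with $\Gamma$ linear in $b'$ and $\|\Gamma\|\leq\kappa^{-1/2}$. Expand these exponentials. The part of total order $j$ has degree at most $j$ in $b_{-i}$, and modulus at most
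\[
\frac{(2q\theta\kappa^{-1/2})^j}{j!}.
\]
Since $q\theta\kappa^{-1/2}=o(s)$, the orders $j>s$ contribute at most $2^{-s}$. Discard them and divide by $1+2^{-s}$. We obtain a function $p_i$ that satisfies the hypotheses of Theorem \ref{thm:poly}, with $|f_i-p_i|=o(1)$ uniformly.

\emph{Conclusion.} On $\Ev$, the predictor's guarantee gives $\epsilon\geq\sum_{i\geq1}\D(x_i)(1-\sigma_if_i)/2$. Multiply by $\one_\Ev$ and take expectations. Using \eqref{eq:mass}, Theorem \ref{thm:poly} and the bound $|b|\leq K\kappa N$, we find
\begin{equation}\label{eq:contradiction}
\epsilon\geq\frac{\theta^2}{2K\kappa N}\big(c_0\kappa N-o(1)K\kappa N\big)=\Big(\frac52-o(1)\Big)\epsilon.
\end{equation}
This is a contradiction. Hence, for small $\gamma$,
\[
q>\frac{n^{1-2\nu}}{\theta}\geq\sqrt{\epsilon_0}\;\frac{\gamma^{-2+5\nu}}{\sqrt\epsilon}\geq\frac{\gamma^{-2+\eta}}{\sqrt\epsilon}.\qedhere
\]
\end{proof}

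\section{Application to training sets in quantum memory}\label{sec:ram}
Quantum algorithms for support vector machines often assume coherent access to a stored training set. Let $Z_1,\dots,Z_m$ be independent labelled examples drawn from $\D$. A query is the unitary $\ket{l,y}\mapsto\ket{l,y\oplus Z_l}$, which returns an entire example at unit cost. The test point is a fresh draw from $\D$, and the error is also averaged over the training set.

We use one consequence of the hybrid argument \cite{BBBV}.

\begin{lemma}\label{lem:hybrid}
Suppose that two distributions are within total variation distance $\tau$. Then the expected outputs of a $q$-query algorithm with values in $\{\pm1\}$, on arrays drawn i.i.d.\ from each, differ by at most $8q\sqrt\tau$.
\end{lemma}

\begin{proof}
Write both distributions as mixtures with a common component of weight $1-\tau$. Draw an array from that component. Either of the two arrays is obtained from it by overwriting each cell independently with probability $\tau$. In the run on the common array, each query has expected squared amplitude at most $\tau$ on the cells to be overwritten. Overwriting therefore changes the final state by at most $2q\sqrt\tau$ in expected norm, and the expected output by at most $4q\sqrt\tau$. Apply this to both arrays.
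\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ram}]
Keep the parameters of Section \ref{sec:lower}, and suppose again that $q\leq n^{1-2\nu}/\theta$. On $\Ev$, let $\D$ put mass $1-\theta^2$ on $x_0$ and spread mass $\theta^2$ uniformly over $\{x_i:b_i=1\}$. The margin is at least $\gamma$, and \eqref{eq:mass} holds. Let $f_i$ be the expected output on input $x_i$. It suffices to find functions $p_i$ as in Theorem \ref{thm:poly} with $|f_i-p_i|=o(1)$ on $\Ev$, since \eqref{eq:contradiction} then follows as before.

Fix $i$ and put $T=\lceil\kappa^{-1}\ln^2n\rceil$. For arbitrary $b$ and $\mu\in[0,1]$, fill each cell independently as follows. With probability $1-\mu$, store $(x_0,+1)$. Otherwise, draw $T$ independent uniform indices from $\{1,\dots,N\}$, and store $(x_{i'},\sigma_{i'})$ for the first of them with $i'\neq i$ and $b_{i'}=1$. If there is none, store $(x_0,+1)$. Let $\phi_i(\mu)\in[-1,1]$ be the expected output on input $x_i$ with this array. It depends on $b$ and $\sigma$ only through $b_{-i}$ and $\sigma_{-i}$.

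On $\Ev$, with $\mu=\theta^2$, the total variation distance between the law of a cell and the law of a true example is at most
\[
\theta^2\left(\frac1{|b|}+\Big(1-\frac{|b|-1}N\Big)^T\right)=\theta^2\cdot o(n^{-2}).
\]
Since $q\theta\leq n$, Lemma \ref{lem:hybrid} gives $|f_i-\phi_i(\theta^2)|=o(1)$.

On a fixed array, the expected output is a linear combination of indicators of events, each specifying the contents of at most $2q$ cells \cite{BBCMW}. The probability that a cell has given contents is a constant plus $\mu$ times a polynomial of degree at most $T$ in $b_{-i}$. So $\phi_i$ has degree at most $2q$ in $\mu$, and its coefficient of $\mu^j$ has degree at most $jT$ in $b_{-i}$.

By Fact \ref{fact:markov}, at $\mu=\theta^2$ the term of order $j$ has modulus at most $(4q\theta)^{2j}/(2j)!$, for every $b$. Since $q\theta=o(s/T)$, the terms with $j>s/T$ sum to $o(1)$. Discarding them and rescaling by a factor $1-o(1)$ gives the required $p_i$.
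\end{proof}

\begin{thebibliography}{99}
\bibitem{Nov} A.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{BJ} N.~Bshouty and J.~Jackson. Learning DNF over the uniform distribution using a quantum example oracle. \emph{SIAM J. Comput.} 28, 1998.
\bibitem{AdW} S.~Arunachalam and R.~de Wolf. Optimal quantum sample complexity of learning algorithms. \emph{JMLR} 19, 2018.
\bibitem{SSG} W.~Salmon, S.~Strelchuk and T.~Gur. Provable advantage in quantum PAC learning. arXiv:2309.10887, 2023.
\bibitem{IYM} N.~Isogai, S.~Yoshida and M.~Murao. Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries. arXiv:2609.38403, 2026.
\bibitem{HLW} D.~Haussler, N.~Littlestone and M.~Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inf. Comput.} 115, 1994.
\bibitem{KO} R.~Kothari and R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. \emph{SODA}, 2023.
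\bibitem{KWS} A.~Kapoor, N.~Wiebe and K.~Svore. Quantum perceptron models. \emph{NIPS}, 2016.
\bibitem{LCW} T.~Li, S.~Chakrabarti and X.~Wu. Sublinear quantum algorithms for training linear and kernel-based classifiers. \emph{ICML}, 2019.
\bibitem{RML} P.~Rebentrost, M.~Mohseni and S.~Lloyd. Quantum support vector machine for big data classification. \emph{Phys. Rev. Lett.} 113, 2014.
\bibitem{Gav} D.~Gavinsky. Quantum predictive learning and communication complexity with single input. arXiv:0812.3429, 2008.
\bibitem{KNW} A.~Krivcenko, T.~Nguyen and R.~de Wolf. Fast quantum algorithms for learning linear threshold functions. arXiv:2609.40331, 2026.
\bibitem{BBBV} C.~Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26, 1997.
\bibitem{WZ} Q.~Wang and Z.~Zhang. Quantum lower bounds by sample-to-query lifting. arXiv:2308.01794, 2023.
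\bibitem{TWZ} E.~Tang, J.~Wright and M.~Zhandry. Conjugate queries can help. arXiv:2510.07622, 2025.
\bibitem{BBCMW} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca and R.~de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM} 48, 2001.
\bibitem{DKS} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem{DF} Y.~Dagan and V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}, 2020.
\bibitem{BT} M.~Bun and J.~Thaler. A nearly optimal lower bound on the approximate degree of $\mathrm{AC}^0$. \emph{FOCS}, 2017.
\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{Boas} R.~Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
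\bibitem{BCCKS} D.~Berry, A.~Childs, R.~Cleve, R.~Kothari and R.~Somma. Exponential improvement in precision for simulating sparse Hamiltonians. \emph{STOC}, 2014.
\end{thebibliography}

\end{document}
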